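# Mass synchronization under delayed feedback: Its persistence and the limits of its control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekar, Sheeba and Lakshmanan proposed to suppress the mass synchronization of source and target populations by feeding back the global order parameter with one delay. Within the Ott–Antonsen equations, we determine how far this can be improved by linear feedback of the same signal with any number of delays, all at least $\tau$. For balanced networks with vanishing frequency spread, the best feedback with complex gains lowers the effective coupling of the strongest in-phase state by exactly $c_*/\tau$, provided the coupling exceeds this amount. Here $c_*$ is a universal constant with $1.5\le c_*<2.1$, whereas one delay achieves exactly $1/\tau$. For an arbitrary network whose incoherent state has growth rate $a>0$, and for large $\tau$, every feedback that stabilizes incoherence creates a locked state within $\exp(-c\,e^{a\tau}/\tau)$ of complete synchrony. The exponent has the optimal order whenever stabilization is possible. With real gains and an unstable spectrum that is not symmetric under conjugation, stabilization is impossible for large $\tau$. We prove existence, not stability, of the locked states.

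**A stimulator that acts on a synchronized rhythm needs time to measure it and respond. One might hope to compensate for this latency by combining many delayed copies of the signal. In a standard model of interacting populations, we show that such linear combinations help only by a limited amount. When the latency is long, a feedback that stabilizes the desynchronized state must itself produce a coexisting state of almost perfect mass synchronization.**

## I. Introduction

Delayed mean-field feedback was introduced as a means of desynchronization by Rosenblum and Pikovsky [1]. Nonlinear versions [2] and versions for interacting ensembles [3] followed. Chandrasekar, Sheeba and Lakshmanan [4] studied a source population that drives targets into mass synchronization. They computed the strength $R$ of the in-phase state under one delayed feedback term, and found that suitable gains and delays reduce it. We ask how small the strongest synchronized state can be made when the whole feedback kernel is free.

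Several limitations are known. Delayed coupling can make synchrony coexist with stable incoherence [5], global feedback can produce bistability [6], and delayed feedback has been reported to fail in a model of Parkinsonian activity [7]. Latency shrinks the control domain of particular delayed schemes [8]. These results concern prescribed forms of feedback. Bounds over all linear controllers are known for linear plants with uncertain gain [9] or delay [10]. We know of no earlier bound on the synchronized states of the nonlinear model that holds for all kernels.

Our tools have classical sources. Converting an omitted ray into a positivity condition follows Tannenbaum [9], and our extension of a positive kernel is a smooth form of Krein's [11]. Interpolating the logarithm of a characteristic function is standard in stabilization by stable controllers; see [12] and its references. The use of omitted values in simultaneous stabilization is developed by Blondel [13]. The main new step for general networks is Proposition 3, which bounds a feedback in terms of its strongest locked state. It uses an equation of Bishop's type [14].

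Sec. II sets out the model. Sec. III states the results for balanced networks and Sec. IV those for arbitrary networks. The proofs are in Sec. V, and Sec. VI concludes.

## II. The model

There are $n$ populations with order parameters $z_\eta$ and global order parameter $Z=\frac1n\sum_\eta z_\eta$. An oscillator of frequency $\omega$ in population $\eta$ obeys $\dot\theta=\omega+2\,\mathrm{Im}(H_\eta e^{-i\theta})$, where

$$H_\eta=\sum_{\eta'}K_{\eta\eta'}z_{\eta'}-\int Z(t-t')\,d\kappa(t'),\qquad K_{\eta\eta'}=\tfrac12\sigma_{\eta\eta'}e^{-i\alpha_{\eta\eta'}}.\tag{1}$$

The frequencies are Lorentzian, with centres $\omega_\eta$ and widths $\gamma_\eta>0$. As in [4], we use the Ott–Antonsen equations [15]

$$\dot z_\eta=(i\omega_\eta-\gamma_\eta)z_\eta+H_\eta-\bar H_\eta z_\eta^2.\tag{2}$$

A *feedback of latency* $\tau>0$ is any finite complex measure $\kappa$ on $[\tau,\infty)$. Complex gains represent phase shifts. The control of [4] is one real point mass. We write $C(s)=\int e^{-st}d\kappa(t)$ and $\Pi=\{\mathrm{Re}\,s>0\}$.

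A *locked state* is a nonzero solution $z_\eta(t)=z_\eta(0)e^{i\Omega t}$ with $\Omega$ real and all $|z_\eta|<1$. Its *strength* is $R=|Z|$. A strength near one means that all populations are strongly synchronized and nearly in phase. Let $R(\kappa)$ be the supremum of the strengths, or zero if there is no locked state.

For $z_\eta\neq0$ the locking condition reads

$$\frac{H_\eta}{z_\eta}=\frac{\gamma_\eta}{1-|z_\eta|^2}+i\,\frac{\Omega-\omega_\eta}{1+|z_\eta|^2}.\tag{3}$$

Put $K_0=\max_\eta\sum_{\eta'}|K_{\eta\eta'}|$. For the population with the largest $|z_\eta|$, Eq. (3) gives

$$\frac{\gamma_\eta}{1-R^2}\le K_0+|C(i\Omega)|,\qquad |\Omega-\omega_\eta|\le2\big(K_0+|C(i\Omega)|\big).\tag{4}$$

In particular $R(\kappa)<1$.

Let $A=\mathrm{diag}(i\omega_\eta-\gamma_\eta)+K$ have eigenvalues $\lambda_j$, and let $a=\max_j\mathrm{Re}\,\lambda_j$. The incoherent state $z=0$ has characteristic function

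$$D=p+Cq,\qquad p(s)=\det(s-A),\qquad q(s)=\tfrac1n\mathbf 1^T\mathrm{adj}(s-A)\mathbf 1.\tag{5}$$

Here $q$ is monic of degree $n-1$. We call $\kappa$ *stabilizing* if $D$ has no zero in $\bar\Pi$.

Our constructions use distributed delays, but finitely many delays suffice. Lumping $\kappa$ into point masses does not increase its total variation and approximates $C$ uniformly on compact subsets of $\bar\Pi$. By (4) and (5), the locked frequencies and the zeros of $D$ in $\bar\Pi$ stay in a fixed compact set during this approximation.

## III. Persistence of mass synchronization

The analytical treatment of control in [4] assumes

$$\omega_\eta=\omega,\qquad\gamma_\eta=\gamma,\qquad\sum_{\eta'}\sigma_{\eta\eta'}e^{-i\alpha_{\eta\eta'}}=\bar\nu-i\hat\nu\quad\text{for all }\eta,$$

with $\bar\nu,\hat\nu$ real. We call such a network *balanced*, and we call a state *in-phase* if all $z_\eta$ are equal. Without feedback, and for $\bar\nu>2\gamma$, the in-phase locked state has $2\gamma/(1-R^2)=\bar\nu$. Thus $2\gamma/(1-R^2)$ measures an effective coupling.

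For each feedback take the supremum of the strengths of its in-phase locked states. Let $R^{\rm in}_\tau$ be the infimum of this quantity over all feedbacks of latency $\tau$. Define $c_*$ as the supremum of those $c$ for which

$$\int_0^1\!\!\int_0^1\frac{e^{c|t-t'|}}{\sqrt{|t-t'|}}\,\varphi(t')\overline{\varphi(t)}\,dt\,dt'\ge0\quad\text{for all }\varphi\in L^2(0,1).\tag{6}$$

**Theorem 1.** *We have $1.5\le c_*<2.1$, and the following hold for balanced networks.*

*(a) If $0<R_0<1$ and*
$$(1+R_0^2)\Big(\frac{\bar\nu}2-\frac{\gamma}{1-R_0^2}\Big)\tau\ge3.2,$$
*then every feedback of latency $\tau$ leaves an in-phase locked state with $R\ge R_0$.*

*(b) Let $\gamma\to0$ with the other parameters fixed. If $\bar\nu\tau>c_*$, then*
$$\frac{2\gamma}{1-(R^{\rm in}_\tau)^2}\longrightarrow\bar\nu-\frac{c_*}{\tau}.$$
*If $0<\bar\nu\tau<c_*$, then $R_\tau^{\rm in}$ stays bounded away from one.*

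*(c) If only one delay is allowed, with any complex gain, then (b) holds with $1$ in place of $c_*$.*

Many delays therefore improve on one by exactly the factor $c_*$ in this limit. Part (a) needs no limit. For example, if $\bar\nu=2.5$, $\gamma=0.05$ and $\tau\ge1.8$, every feedback leaves a state with $R>0.8$, the criterion for strong synchronization in [4].

## IV. Cost of controlling mass synchronization

We now allow arbitrary frequencies, widths, couplings and phase lags. The populations then need not have an invariant in-phase subspace.

**Theorem 2.** *Fix a network with $a>0$ such that $p$ and $q$ have no common zero in $\bar\Pi$. For all large $\tau$, stabilizing feedbacks of latency $\tau$ with complex gains exist. The infimum $R_\tau$ of $R(\kappa)$ over them satisfies*
$$c_1\frac{e^{a\tau}}\tau\le\log\frac1{1-R_\tau}\le c_2\frac{e^{a\tau}}\tau,$$
*with $c_1,c_2>0$ depending only on the network. If $q$ has no zero in $\bar\Pi$ and only one eigenvalue, counted with multiplicity, has real part $a$, then*
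$$1-R_\tau=\exp\Big[-(1+o(1))\frac{e^{a\tau}}{4a\tau}\Big].$$

The assumption on common zeros is necessary, since such a zero belongs to $D$ for every feedback. For a source–target pair with equal widths and no phase lags, the extra condition on $q$ is $\sigma_{11}+\sigma_{22}<\sigma_{12}+\sigma_{21}+4\gamma$.

The lower bound rests on a converse to (4), which needs no stability assumption.

**Proposition 3.** *For every network there are constants $\tau_1,B_1$ such that every feedback of latency $\tau\ge\tau_1$ satisfies*
$$|C(s)|\le\frac{B_1}{1-R(\kappa)}\,\frac{|1+s|^8}{(\mathrm{Re}\,s)^3},\qquad s\in\Pi.$$

For real gains, as used in [4], the obstruction is stronger.

**Theorem 4.** *Fix a network whose eigenvalues in $\Pi$, counted with multiplicity, are not symmetric under complex conjugation. For all sufficiently large $\tau$, no real feedback of latency $\tau$ is stabilizing.*

The mass-synchronized pair in Fig. 2 of [4] has eigenvalues approximately $1.29+1.44i$ and $-0.09+0.56i$, and $q$ vanishes at $0.1125+i$. Theorem 4 and the first part of Theorem 2 apply to it.

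## V. Analytical explanation

### A. Preliminaries

We write $\hat\varphi(\xi)=\int\varphi(t)e^{-i\xi t}dt$. If $h$ is holomorphic and zero-free in $\Pi$ with $\mathrm{Re}\,h\ge0$, the Schwarz lemma gives

$$|h(s)/h(1)|^{\pm1}\le|1+s|^2/\mathrm{Re}\,s.\tag{7}$$

**Lemma 5.** *Let $g:[x_0,\infty)\to\mathbb C\setminus\{0\}$ be $C^1$, with $g'\ne0$ and $|\arg g'|\le\theta<\pi/2$. If a continuous branch of $\arg g$ tends to zero at infinity, then $|\arg g|\le\pi+\theta$.*

*Proof.* Otherwise, after conjugating if necessary, $\arg g=\pi+\theta'$ at some point, with $\theta<\theta'<\pi/2$. The function $\mathrm{Im}(e^{-i\theta'}g)$ vanishes there and is strictly decreasing. Hence $\arg g-\theta'$ stays in $(\pi,2\pi)$ afterwards, a contradiction. ∎

**Lemma 6.** *Let $m$ be holomorphic in $\Pi$ and polynomially bounded on each half-plane $\mathrm{Re}\,s\ge x>0$. Suppose that for large $\mathrm{Re}\,s$,*
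$$m(s)=\int_0^\infty k(t)e^{-st}dt+O(e^{-\tau\mathrm{Re}\,s}),$$
*with an absolutely convergent integral. Then for $x>0$ and $\varphi\in C_c^\infty(0,\tau)$,*
$$\frac1{2\pi}\int m(x+i\xi)|\hat\varphi(\xi)|^2d\xi=\iint_{t>t'}k(t-t')e^{-x(t-t')}\varphi(t')\overline{\varphi(t)}\,dt\,dt'.$$

*Proof.* We have $|\hat\varphi(\xi)|^2=\Phi(i\xi)$, where $\Phi(s)=\iint e^{s(t-t')}\varphi(t')\overline{\varphi(t)}\,dt\,dt'$. For some $\tau'<\tau$ and every $N$, $\Phi=O(|s|^{-N}e^{\tau'\mathrm{Re}\,s})$ on $\bar\Pi$. Move the line of integration of $m(x+s)\Phi(s)$ to the right. The error term tends to zero, and Fourier inversion evaluates the main term. ∎

### B. Persistence of mass synchronization

We prove Theorem 1. Rescale time so that $\tau=1$.

*Step 1: the constant.* Multiplication by the positive definite function $e^{-\epsilon|t|}$ preserves positivity. Thus (6) holds for every $c<c_*$, and by continuity for $c=c_*$.

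The function $t-\frac12$ on $(0,1)$ has autocorrelation $(1-3u+2u^3)/12$ at lag $u\in[0,1]$. Testing the kernel $e^{c|t|}|t|^{b-1}$ on it gives $S_b(c)/6$, where

$$S_b(c)=\sum_{j\ge0}\frac{c^j}{j!}\,\frac{3(1-j-b)}{(j+b)(j+b+1)(j+b+3)}.$$

For $c>0$ and $0<b<1$, all terms with $j\ge1$ are negative. Keeping $j\le7$ and $j\le4$ respectively, we find

$$S_{1/2}(2.1)<\tfrac47-0.572<0,\qquad S_{1/3}(c)<1.35-1.40<0\quad(c\ge3.2).\tag{8}$$

Hence $c_*<2.1$.

For $c_*\ge1.5$, put $k=e^{3t/2}t^{-1/2}$. It suffices that all cosine coefficients $b_j=\int_0^1k\cos(j\pi t)\,dt$ are nonnegative. Clearly $b_0>0$, and

$$b_1=\mathrm{Re}\sum_{l\ge0}\frac{(3/2+i\pi)^l}{l!\,(l+1/2)}\approx0.116.$$

Two integrations by parts give

$$(j\pi)^2b_j=\int_0^1k''(t)(1-\cos j\pi t)\,dt-e^{3/2}\big(1-(-1)^j\big).$$

We have $k''\ge t^{-5/2}/2$, and $1-\cos j\pi t\ge2j^2t^2$ on $(0,1/j)$. So the integral is at least $2j^{3/2}$, and $b_j>0$ for $j\ge2$.

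*Step 2: absence of locked states bounds an argument.* In a rotating frame we may take $\omega=0$. Put $y=(1+R^2)/(1-R^2)$ and $X=\gamma(1+y)=2\gamma/(1-R^2)$. By (3), in-phase locked states are the solutions of $G_y(i\Omega)=0$ with $y>1$, where

$$G_y(s)=(1+1/y)s+\gamma(1+y)-\bar\nu+i\hat\nu+2C(s).$$

Suppose there is none with $y\ge y_0$. For large $y$ we have $\mathrm{Re}\,G_y>0$ on $\bar\Pi$. As $y$ decreases to $y_0$, no zero can enter through the imaginary axis or from infinity. So $G_y$ is zero-free on $\bar\Pi$ for all $y\ge y_0$.

Continue the principal logarithm from large $y$, and set $L=\log[G_{y_0}/(1+1/y_0)]$. Since $\partial_yG_y(i\Omega)=\gamma-i\Omega/y^2$, Lemma 5 gives

$$|\mathrm{Im}\,L(i\Omega)|\le\pi+\arctan\frac{|\Omega|}{\gamma y_0^2}.\tag{9}$$

The function $\mathrm{Im}\,L$ is bounded, because $e^L\sim s$ at infinity. It is therefore the Poisson integral of its boundary values, and $|\mathrm{Im}\,L|\le3\pi/2$. For large $\mathrm{Re}\,s$,

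$$L(s)=\log(s-s_0)+O(e^{-\mathrm{Re}\,s}),\qquad s_0=\frac{\bar\nu-\gamma(1+y_0)-i\hat\nu}{1+1/y_0}.\tag{10}$$

*Step 3: the lower bounds.* Suppose a function $L$ holomorphic in $\Pi$ has an expansion of the form (10), and $|\mathrm{Im}\,L|\le\pi/(2b)$. Then $m=e^{-bL}$ has nonnegative real part, and (7) bounds its growth. Apply Lemma 6 with $k=t^{b-1}e^{s_0t}/\Gamma(b)$, take real parts, and let $x\to0$. Absorbing the oscillating factor into $\varphi$, we obtain

$$e^{(\mathrm{Re}\,s_0)|t-t'|}\,|t-t'|^{b-1}\ \text{ is positive semidefinite on }L^2(0,1).\tag{11}$$

With $b=1/3$, Eqs. (8) and (11) give $\mathrm{Re}\,s_0<3.2$. Since $1+1/y_0=2/(1+R_0^2)$, this proves (a).

Now fix $c$ with $c_*<c<\bar\nu$. Suppose that along a sequence $\gamma\to0$ some feedbacks have no in-phase state with $X\ge\bar\nu-c$. The corresponding $y_0$ satisfies $\gamma y_0^2\to\infty$, and $s_0\to c-i\hat\nu$.

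We first make (10) uniform in the feedback. The bound on $\mathrm{Im}\,L$ gives $|L'|\le\mathrm{const}/\mathrm{Re}\,s$. Each function $e^s[L'-(s-s_0)^{-1}]$ is bounded on $\mathrm{Re}\,s\ge c+1$, with a uniform bound on the boundary line. By the maximum principle that bound holds throughout the half-plane. Integration from $+\infty$ then gives (10) there with a uniform constant.

A subsequence of the functions $L$ therefore converges locally uniformly in $\Pi$. The limit satisfies (10) with $s_0=c-i\hat\nu$, and by (9) it has $|\mathrm{Im}\,L|\le\pi$. Now (11) with $b=1/2$ contradicts $c>c_*$. This proves the lower bound in (b).

*Step 4: extension of the kernel.* Fix $0<c<c'<c_*$. Let $k_c=e^{c|t|}/\sqrt{\pi|t|}$, and let $\chi\in C_c^\infty$ be real, even and equal to one on $[-2,2]$. The Fourier transform $\mu_c$ of $\chi k_c$ is real, and $\mu_c(\xi)\sim\sqrt2\,|\xi|^{-1/2}$ at infinity.

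We claim that $\mu_c+\hat g>0$ everywhere for some $g\in C_c^\infty(\{|t|>1\})$ with $g(-t)=\overline{g(t)}$. Suppose not. In the real space $C(\mathbb R\cup\{\infty\})$, separate the affine set of functions $(1+|\xi|)^{1/2}(\mu_c+\hat g)$ from the open cone of positive functions. All members of the affine set equal $\sqrt2$ at infinity, so the separating measure is not concentrated there. We obtain a nonzero positive measure $\varrho$ on $\mathbb R$ with

$$\int(1+|\xi|)^{-1/2}d\varrho<\infty,\qquad\int\mu_c\,d\varrho\le0,\qquad\mathrm{supp}\,\hat\varrho\subset[-1,1].$$

By the Paley–Wiener–Schwartz theorem, $\varrho$ has an entire density of exponential type at most one, with polynomial growth on $\mathbb R$.

We use the Fejér–Riesz–Akhiezer theorem [16]: an entire function of exponential type at most $T$ that is nonnegative and integrable on $\mathbb R$ equals $|\hat\varphi|^2$ for some $\varphi\in L^2(0,T)$. Apply it to $\varrho(\xi+v)|\hat\psi(\epsilon\xi)|^2$, where $\psi\in C_c^\infty(0,1)$ and $\int\psi=1$. For small $\epsilon$, the kernel $k_{c'}$ is positive semidefinite on $(0,1+\epsilon)$. Letting $\epsilon\to0$ gives

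$$I(v):=\int\mu_{c'}(\xi-v)\,d\varrho(\xi)\ge0\quad\text{for all real }v.$$

For any $d<c'$, the function $\mu_d$ is the convolution of $\mu_{c'}$ with a Poisson kernel. Hence $\int\mu_d\,d\varrho$ is an average of $I$ with a strictly positive weight. Taking $d=c$ shows that $I=0$ almost everywhere, so $\int\mu_{-1}d\varrho=0$. In this last integral $\chi$ can be removed, because of the support of $\hat\varrho$. But $\hat k_{-1}=2\,\mathrm{Re}(1+i\xi)^{-1/2}>0$. This contradiction proves the claim.

*Step 5: the feedback.* Put $m(s)=\int_0^\infty(\chi k_c+g)e^{-st}dt$. This function is entire and bounded on $\bar\Pi$, and $2\,\mathrm{Re}\,m(i\xi)=\mu_c+\hat g$. Thus $\mathrm{Re}\,m>0$ on $\bar\Pi$. For every $N$,

$$m(s)=(s-c)^{-1/2}+O(|s|^{-N}e^{-\mathrm{Re}\,s})\qquad(|s|\to\infty,\ \mathrm{Re}\,s\ge-1).$$

Indeed, the difference of the two kernels is smooth and vanishes on $(0,1]$, so we may integrate by parts repeatedly. In the strip $\mathrm{Re}\,s\le c+1$, the tail beyond the supports of $\chi$ and $g$ is continued analytically by taking it along a vertical ray.

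Therefore $C_0=m^{-2}-(s-c)$ is holomorphic in some half-plane $\mathrm{Re}\,s>-\epsilon$, and is $O(|s|^{-2}e^{-\mathrm{Re}\,s})$ at infinity. By Laplace inversion it is the transform of an integrable function supported in $[1,\infty)$. The curve

$$f(\xi)=i\xi-c+C_0(i\xi)=m(i\xi)^{-2}$$

misses $(-\infty,0]$. Since $f=i\xi+O(1)$, it stays a positive distance from that ray.

Choose $2C(s)=C_0(s+i\hat\nu)$. The locking condition becomes

$$f(\Omega+\hat\nu)=-(X-\bar\nu+c)-i\Omega/y.$$

Its imaginary part bounds $|\Omega|$ independently of $\gamma$. So any state with $X\ge\bar\nu-c$ has $y\le y_1$, with $y_1$ independent of $\gamma$. If $\bar\nu>c_*$, this is incompatible with $X=\gamma(1+y)$ for small $\gamma$, and we let $c\uparrow c_*$. If $0<\bar\nu<c_*$, we take $c=\bar\nu$, and every in-phase state has $y\le y_1$. This proves (b).

*Step 6: one delay.* For a single delay $\tau'\ge1$, the equation $G_{y_0}=0$ has the form $we^w=\mathrm{const}$, with $w=\tau'(s-s_0)$. The principal branch of Lambert's function supplies a root with $\mathrm{Re}\,w\ge-1$ [17]. Step 2 therefore forces $\mathrm{Re}\,s_0<1$, which gives the lower bound in (c). For $c<1$, the curve $i\xi-c+e^{-i\xi}$ misses $(-\infty,0]$, so Step 5 applies with $C_0=e^{-s}$. ∎

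### C. Locked states produced by the feedback

From here on, constants depend only on the network.

**Lemma 7.** *There are constants $x_*>B>0$ and functions $T_x$, $x\ge x_*$, holomorphic in $\Pi$, continuous on $\bar\Pi\cup\{\infty\}$ and $C^1$ in $x$ in the supremum norm, with $|T_x-x|\le B$ and $|\partial_xT_x-1|\le\frac12$. If*
$$T_x(i\Omega)+\frac{C(i\Omega)}{1+\Omega^2}=0\tag{12}$$
*for some real $\Omega$, then there is a locked state with $R\ge1-B/x$.*

*Proof.* We seek amplitudes $z_\eta$ with $-C(i\Omega)Z=1/\epsilon$, where $\epsilon>0$. With $\beta=\epsilon\Omega$, Eq. (2) becomes

$$1-z_\eta^2-i\beta z_\eta+\epsilon\big[(Kz)_\eta-\overline{(Kz)_\eta}\,z_\eta^2+(i\omega_\eta-\gamma_\eta)z_\eta\big]=0.$$

At $\epsilon=\beta=0$, the vector $z=\mathbf 1$ is a solution with Jacobian $-2I$. It continues to a real-analytic solution $z(\epsilon,\beta)$ with mean $Z(\epsilon,\beta)$. For small $\epsilon>0$ and small $\beta$, the quantity $\epsilon H_\eta/z_\eta$ is close to one. The real part of (3) then gives $|z_\eta|<1$.

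The map $(\epsilon,\beta)\mapsto(\epsilon|Z|,\beta|Z|)$ is locally invertible. So $\arg Z=\Theta(\epsilon|Z|,\beta|Z|)$, with $\Theta$ real-analytic and $\Theta(0,0)=0$. Suppose that $P\ne0$, that $|P|(1+|\Omega|)$ is small, and that

$$\arg P=\Theta(|P|,\Omega|P|).\tag{13}$$

Then $P=\epsilon Z(\epsilon,\epsilon\Omega)$ for a small $\epsilon>0$. If also $C(i\Omega)=-1/P$, we obtain a locked state with $1-R=O(|P|(1+|\Omega|))$.

We now solve (13) for all $\Omega$ at once. Identify $\Pi$ with the unit disc through $w=(1-s)/(1+s)$. Both $1/(1+\Omega^2)$ and $\Omega/(1+\Omega^2)$ become trigonometric polynomials. For a real function $v$ on the circle with conjugate function $\tilde v$, consider

$$v=\Theta\Big(\frac{\delta e^{-\tilde v}}{1+\Omega^2},\frac{\delta\Omega e^{-\tilde v}}{1+\Omega^2}\Big).$$

Conjugation is bounded in the Banach algebra of absolutely convergent Fourier series. In that algebra the right side is analytic in $(\delta,v)$ near $(0,0)$, and it vanishes identically for $\delta=0$. The implicit function theorem gives a solution $v_\delta$, analytic in $\delta$, with $v_0=0$.

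Put $x=1/\delta$ and $T_x=x\exp[-i(v_\delta+i\tilde v_\delta)]$. This extends holomorphically and has the stated bounds for large $x$. The number $P=1/[(1+\Omega^2)T_x(i\Omega)]$ satisfies (13), and (12) says that $C(i\Omega)=-1/P$. ∎

*Proof of Proposition 3.* Let $x_0=\max\{x_*,2B/(1-R(\kappa))\}$, and let $g(x,\Omega)$ be the left side of (12). It does not vanish for $x\ge x_0$ and $\Omega\in\mathbb R\cup\{\infty\}$. Continuing from large $x$ defines a continuous argument of $g$ on this cylinder. By Lemma 5, $|\arg g|\le7\pi/6$. In particular $g(x_0,\cdot)$ has winding number zero.

Set $V=(1-s^2)T_{x_0}+C$. On the boundary, $V/(1+s)^2=g(x_0,\Omega)(1-s)/(1+s)$. So $V$ has exactly one zero $s_1$ in $\Pi$.

The quadratic $Q=(s_1-s)(s+\bar s_1)$ is positive on the imaginary axis. Thus $E=V/Q$ is zero-free on $\bar\Pi\cup\{\infty\}$ and has the same boundary argument as $g(x_0,\cdot)$. It follows that $E$ has a cube root with positive real part.

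Apply (7) to this root, and bound $Q$ by Lagrange interpolation at $1,2,3$. This gives

$$|V(s)|\le\mathrm{const}\,\frac{|1+s|^8}{(\mathrm{Re}\,s)^3}\max_{j=1,2,3}|V(j)|,$$

with a constant independent of $s_1$. Writing $Y=\max_{j=1,2,3}|C(j)|$, we obtain

$$|C(s)|\le\mathrm{const}\,(x_0+Y)\frac{|1+s|^8}{(\mathrm{Re}\,s)^3}.$$

Finally apply the maximum principle to the bounded function $e^{\tau s}C(s)/(1+s)^8$ on $\mathrm{Re}\,s\ge\frac12$. It gives $Y\le\mathrm{const}\,(x_0+Y)e^{-\tau/2}$. Hence $Y\le x_0$ for large $\tau$, and the proposition follows. ∎

### D. Cost of controlling mass synchronization

We prove Theorem 2. Put $M=e^{a\tau}/\tau$. For large $\mathrm{Re}\,s$, the function $\Lambda=\log[p/(1+s)^n]$ is the Laplace transform of

$$\ell(t)=\frac1t\sum_j\big(e^{-t}-e^{\lambda_jt}\big).$$

*Lower bound.* Let $\kappa$ be stabilizing, and let $L=\log[D/(1+s)^n]$ be the branch that vanishes at infinity. It is bounded in $\Pi$ and equals $\Lambda+O(e^{-\tau\mathrm{Re}\,s})$ for large $\mathrm{Re}\,s$. With $x=\tau^{-2}$, Proposition 3 gives

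$$\mathrm{Re}\,L(x+i\xi)\le\log\frac1{1-R(\kappa)}+7\log(2+|\xi|)+O(\log\tau).$$

Let $\mathrm{Re}\,\lambda_1=a$. Fix $\psi\in C_c^\infty(0,\infty)$ with $\|\psi\|_2=1$, whose Laplace transform $\Psi$ is nonzero at $\lambda_1$ and vanishes at the other distinct eigenvalues of real part $a$. Apply Lemma 6 to $L$ and

$$\varphi(t)=\psi(t)+\overline{e^{i\vartheta}\psi(\tau-t)}.$$

For large $\tau$ we have $\|\varphi\|_2^2=2$ and $|\hat\varphi|\le2|\hat\psi|$. So the left side of the identity has real part at most $2\log\frac1{1-R(\kappa)}+O(\log\tau)$. On the right side the two diagonal terms are $O(1)$, and the cross term is

$$-\frac{e^{i\vartheta}}\tau\sum_je^{\lambda_j\tau}\Psi(\lambda_j)^2+o(M).$$

Choosing $\vartheta$ to make the leading term positive, we obtain, uniformly in $\kappa$,

$$\log\frac1{1-R(\kappa)}\ge\Big(\tfrac12|\Psi(\lambda_1)|^2-o(1)\Big)M.$$

If $\lambda_1$ is the only eigenvalue of real part $a$, then $|\Psi(\lambda_1)|^2$ can be taken arbitrarily close to $1/(2a)$. This gives the coefficient $1/(4a)$.

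*Realization of feedbacks.* Let $\tilde\ell$ have compact support and bounded variation, with $\tilde\ell=\ell$ on $(0,\tau)$. Let $L$ be its Laplace transform and put $D=(1+s)^ne^L$. Suppose $D-p$ vanishes at the zeros of $q$ in $\bar\Pi$, with multiplicity. We claim that $C=(D-p)/q$ is a stabilizing feedback of latency $\tau$.

Expanding $e^L$ shows that $(D-p)/(1+s)^{n-1}$ is the transform of a measure $\mu$ with an exponential moment. Multiplication by $(1+s)/(s-\zeta)$ preserves this property if $\mathrm{Re}\,\zeta<0$. It also does so if $\zeta\in\bar\Pi$ is a zero of the transform, since division by $s-\zeta$ then gives the density $-\int_t^\infty e^{\zeta(t-t')}d\mu(t')$. So $C$ is the transform of a finite measure. This measure is supported in $[\tau,\infty)$, because $C=(p/q)(e^{L-\Lambda}-1)$ for large $\mathrm{Re}\,s$. Its characteristic function is the zero-free function $D$, which proves the claim.

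Wherever $|L|\le J/|1+s|$, with $J\ge1$ and $\mathrm{Re}\,s\ge-\frac12$, we have

$$|D-p|\le\mathrm{const}\;J\,|1+s|^{n-1}\max(1,e^{\mathrm{Re}\,L}).\tag{14}$$

*Upper bound in general.* Let $L_\tau=\int_0^\tau\ell(t)e^{-st}dt$. We use [17]

$$\int_0^z\frac{1-e^{-t}}t\,dt=\log z+\gamma_E+O(e^{-z}/z)\qquad(|z|\to\infty,\ |\arg z|\le5\pi/4),$$

where $\gamma_E$ is Euler's constant. Apply this with $z=(s-\lambda_j)\tau$ and $z=(s+1)\tau$. On a small fixed disc about each zero $\zeta\in\bar\Pi$ of $q$, it gives $e^{s\tau}(L_\tau-\Lambda)=O(M)$ for a suitable branch of $\Lambda$.

The functions $t^ke^{-\zeta t}$ are linearly independent on $(0,1)$. We can therefore choose $h$ so that $\int_0^1he^{-st}dt$ agrees with $-e^{s\tau}(L_\tau-\Lambda)$ at every such $\zeta$, with multiplicity. By Cauchy's estimates, $h$ can be taken of norm $O(M)$ in a fixed finite-dimensional space of smooth functions.

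Let $\tilde\ell$ equal $\ell$ on $(0,\tau)$, $h(t-\tau)$ on $(\tau,\tau+1)$, and zero afterwards. Its $L^1$ norm and variation are $O(M)$, so $|L|\le O(M)/|1+s|$ on $\mathrm{Re}\,s\ge-1/\tau$. Use (14) outside the discs of radius $1/\tau$ about the points $\zeta$, and the maximum principle inside them. This gives $\sup_{\bar\Pi}|C|\le e^{O(M)}$, and (4) yields the upper bound.

*The sharp coefficient.* Under the additional assumptions no interpolation is needed. Put

$$w=\frac{2a}M\Big[\ell\,1_{(0,\tau)}+\frac{e^{\lambda_1\tau}}{2a}1_{(\tau,\tau+1/\tau)}\Big],$$

with Laplace transform $W$. Uniformly on the imaginary axis,

$$|W(s)|=\Big|\frac{2a}{s-\lambda_1}+\tau\int_0^{1/\tau}e^{-st}dt\Big|+o(1)\le1+o(1).$$

Indeed, the second term has modulus at most one and tends to one on bounded sets. The first term is small at infinity, and $|1+2a/(s-\lambda_1)|=1$.

Fix $N$ and let $U(z)=\sum_{j=1}^Nu_jz^j$, with $u_j=(-1)^{j-1}(N+1-j)/N$. Then $u_1=1$, and positivity of the Fejér kernel gives $\mathrm{Re}\,U\le(N+1)/(2N)$ on the closed unit disc. Using convolution powers, take

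$$\tilde\ell=\frac M{2a}\Big[w+1_{[\tau,\infty)}\sum_{j=2}^Nu_jw^{*j}\Big].$$

On $(0,\tau)$ we have $|w|\le\mathrm{const}\,\tau e^{a(t-\tau)}$. Hence the discarded parts of $w^{*j}$, $j\ge2$, have $L^1$ norm $o(1)$. On the imaginary axis, therefore,

$$\mathrm{Re}\,L\le\frac M{4a}\Big(1+\frac1N+o(1)\Big).$$

Since $w$ has $L^1$ norm $O(1)$ and variation $O(\tau)$, Eq. (14) holds on the axis with $J=O(\tau M)$. Apply (4), let $\tau\to\infty$, and then let $N\to\infty$. ∎

### E. Real gains

We prove Theorem 4. Write $f^*(s)=\overline{f(\bar s)}$, and let $\kappa$ be real and stabilizing. Then $D^*=p^*+Cq^*$ is also zero-free in $\bar\Pi$.

The polynomial $\Delta=pq^*-p^*q$ is not identically zero. Otherwise $p/q=p^*/q^*$. Since $p$ and $q$ have no common zero in $\Pi$, the unstable spectrum would then be symmetric.

Let $S$ be the finite zero set of $qq^*\Delta$. The function

$$g=\frac{Dq^*}{D^*q}=1+\frac{\Delta}{D^*q}$$

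is holomorphic in $\Pi\setminus S$ and omits $0$ and $1$ there. Landau's theorem, in Hempel's form [18], states that if $g$ is holomorphic and omits $0$ and $1$ on the disc of radius $r$ about $s$, then

$$\Big|\frac{g'(s)}{g(s)}\Big|\le\frac2r\big(5+\big|\log|g(s)|\big|\big).\tag{15}$$

Choose $\lambda\in\Pi$ whose multiplicities as a zero of $p$ and of $p^*$ differ. Choose $0<x<\mathrm{Re}\,\lambda$ so that the line $\mathrm{Re}\,s=x$ misses $S$ and the zeros of $pp^*$. Choose a real $x_1$ to the right of all these points, and put $Y=5+|\log|g(x_1)||$.

Let $r$ be the distance to the complement of $\Pi\setminus S$. Each point $x+i\xi$ can be joined to $x_1$ by a path with $\int|ds|/r=O(\log(2+|\xi|))$. For large $|\xi|$, take the path through $|\xi|$ and $|\xi|+i\xi$. Integrating (15) along these paths gives $|g'/g|\le\mathrm{const}\,Y|1+s|^d$ on $\mathrm{Re}\,s=x$, with $d$ depending only on the network.

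Let $g_0=pq^*/(p^*q)$ and $h=g'/g-g_0'/g_0$. This is the logarithmic derivative of $(1+Cq/p)/(1+Cq^*/p^*)$. Hence $e^{\tau s}pp^*h/(1+s)^{d+2n}$ is holomorphic and bounded on $\mathrm{Re}\,s\ge x$. The maximum principle gives

$$|pp^*h|\le\mathrm{const}\;Y|1+s|^{d+2n}e^{-\tau(\mathrm{Re}\,s-x)}.\tag{16}$$

Integrate $h$ over $[x_1,\infty)$, using $g/g_0\to1$. We obtain $Y\le\mathrm{const}\,(1+Ye^{-\tau(x_1-x)})$, so $Y$ is bounded for large $\tau$.

By (16), $h$ is then exponentially small on a fixed small circle about $\lambda$. Its residue at $\lambda$ is a nonzero integer, which is impossible for large $\tau$. ∎

## VI. Conclusion

The control of [4] can be improved by adding delays, but only to a definite extent. In balanced networks with narrow frequency distributions, the reduction of the effective in-phase coupling grows from $1/\tau$ to $c_*/\tau$ and no further. In any network with a growing mode, stabilizing incoherence at long latency produces a locked state doubly exponentially close to complete synchrony. The incoherent state is then not globally attracting. With real gains and an asymmetric unstable spectrum, it cannot even be made linearly stable.

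We have not determined whether the locked states attract nearby solutions. The constant $c_*$ is characterized exactly by (6), but we have only enclosed its numerical value. Nonlinear schemes such as [2,3] lie outside these bounds.

## References

1. M. Rosenblum and A. Pikovsky, Phys. Rev. Lett. **92**, 114102 (2004); Phys. Rev. E **70**, 041904 (2004).
2. O. V. Popovych, C. Hauptmann and P. A. Tass, Phys. Rev. Lett. **94**, 164102 (2005).
3. O. V. Popovych and P. A. Tass, Phys. Rev. E **82**, 026204 (2010).
4. V. K. Chandrasekar, J. H. Sheeba and M. Lakshmanan, *Mass synchronization: Occurrence and its control with possible applications to brain dynamics*, Chaos **20**, 045106 (2010).
5. M. K. S. Yeung and S. H. Strogatz, Phys. Rev. Lett. **82**, 648 (1999).
6. A. Ozawa and H. Kori, arXiv:2102.04116.
7. A. Dovzhenok, C. Park, R. M. Worth and L. L. Rubchinsky, PLoS ONE **8**, e58264 (2013).
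8. P. Hövel and E. Schöll, Phys. Rev. E **72**, 046203 (2005); T. Dahms, P. Hövel and E. Schöll, arXiv:0708.0147.
9. A. Tannenbaum, Int. J. Control **32**, 1 (1980).
10. R. H. Middleton and D. E. Miller, IEEE Trans. Autom. Control **52**, 1194 (2007); A. Ringh, J. Karlsson and A. Lindquist, arXiv:1912.08734.
11. M. G. Krein, Dokl. Akad. Nauk SSSR **26**, 17 (1940).
12. S. Gumussoy and H. Özbay, arXiv:2003.07219.
13. V. Blondel, *Simultaneous Stabilization of Linear Systems* (Springer, 1994).
14. E. Bishop, Duke Math. J. **32**, 1 (1965).
15. E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).
16. R. P. Boas, *Entire Functions* (Academic Press, 1954), Sec. 7.5.
17. *NIST Digital Library of Mathematical Functions*, Secs. 4.13, 6.2 and 6.12.
18. J. A. Hempel, J. London Math. Soc. (2) **20**, 435 (1979).
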